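# The Price of Replay: Tight Error Rates for Actor-Critic with a Projected Wide Neural Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaur et al. (2024) analyze an actor-critic method whose wide neural critic is fitted inside a ball by replaying one buffer of $n$ Markovian transitions across many target updates. They state that the buffer contributes an error of $\tilde O(n^{-1/2})$. We determine the error that such a critic passes to the actor, as a function of the radius $R$, in the infinite-width limit. If $\delta_R$ is the usual bound on the critic's error, then the actor's direction has error $\tilde O(n^{-1/2}+\delta_R^2+\delta_R/R)$. This is tight for ReLU tangent kernels of every depth. The dimension-free rate is $n^{-1/4}$ at a constant radius and $n^{-1/3}$ at radius $n^{1/6}$, where the critic overfits. No radius does better, even a data-dependent one, and the error persists as a floor on the last iterate. A variant that thins the buffer and gives each target update its own share attains $n^{-1/2}$.

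## 1 Introduction

Deep actor-critic (AC) methods store transitions in a buffer and regress repeatedly on targets built from an earlier critic. The algorithm of Gaur et al. (2024) models this practice closely. It collects one trajectory, replays it for every target update, confines the critic to a ball of radius $(1-\gamma)^{-1}$, and evaluates the actor's direction on the same buffer.

Their bound charges $\tilde O(n^{-1/2})$ for a buffer of size $n$. The step responsible is their Lemma 6, which turns a bound on excess squared loss into a bound of the same order on distance, using a regularity condition introduced inside the proof. A wide critic cannot in general be learned this fast. However, the actor reads only a few linear functionals of the critic, and these can be far more accurate than the critic itself. The radius that is best for the critic also need not be best for the actor. We therefore ask:

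*How accurate is the direction that a replayed, projected critic gives to the actor, and which radius makes it most accurate?*

We answer both parts up to logarithmic factors. Our contributions are as follows.

- We show that the critic's error reaches the actor only when squared or divided by the radius (Theorem 1). Enlarging the ball beyond what is needed to represent $Q^\pi$ therefore helps the actor polynomially. The result allows Markovian sampling and continuous spaces. It needs neither Bellman completeness nor a lower bound on the feature covariance.
- We prove a matching lower bound for ReLU tangent kernels in fixed input dimension (Theorem 2). For each $n$, one MDP makes the direction point downhill for all radii at once, although the critic class contains $Q^\pi$.
- We show that the loss comes from how the buffer is used. Thinning and splitting the same buffer gives $\tilde O(n^{-1/2})$ for every kernel (Theorem 3).

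**Table 1.** Error bounds for a linear functional of the critic, without logarithms. Here $\beta\in(1/2,1]$ is the capacity exponent of Assumption 4, and $\beta=1$ is the dimension-free case. The settings differ as described in Section 2.

| Reference | Critic | Error | Matching lower bound for the functional |
|---|---|---|---|
| Wang et al. (2020), Fu et al. (2021) | wide network | $n^{-1/4}$ | no |
| Duan et al. (2024), via $L^2$ error | kernel LSTD | $n^{-1/(2+2\beta)}$ | no |
| Wang, Qi and Wong (2024) | sieve, fitted iteration | $n^{-1/(4\beta)}$ | no |
| Gaur et al. (2024) | wide network, replay | $n^{-1/2}$ stated | no |
| **This work** | wide network, replay, best radius | $n^{-1/(1+2\beta)}$ | **yes**, for $\beta=p/(p+1)$, $p\ge2$ |

## 2 Related Works

**Neural Actor Critic:** Analyses without an eigenvalue condition build on neural TD (Cai et al., 2019). They pass the critic's $L^2$ error to the actor by Cauchy–Schwarz (Wang et al., 2020; Fu et al., 2021). This route cannot beat the minimax rate for the critic, which Duan et al. (2024) determined for kernel classes. Ke et al. (2024) obtain faster critic rates, with constants depending on the least nonzero eigenvalue of the feature covariance. Ganesh et al. (2025) reach sample complexity $\tilde O(\epsilon^{-2})$ with a thinned online critic of that kind. Our constants involve no such eigenvalue.

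**Functionals of Fitted Critics:** The closest work is Wang, Qi and Wong (2024), on finite-horizon off-policy evaluation with sieves, independent episodes and Bellman completeness. For smoothness-to-dimension ratio $1/(2\beta)$, their Corollary 3.9 gives $n^{-1/2}$ when $\beta<1/2$ and $\tilde O(n^{-1/(4\beta)})$ when $1/2\le\beta<1$. They improve this if the density ratios are also smooth. Their bound already contains an approximation term and a term of order dimension$/n$, but it requires dimension at most $\sqrt n$. In our on-policy setting we obtain a better exponent for every $\beta>1/2$, and we prove that both terms are unavoidable.

**Undersmoothing and Sample Reuse:** Undersmoothing for plug-in estimation is classical (Goldstein and Messer, 1992). So are the bias from reusing observations and its removal by splitting (Newey and Robins, 2018). Mannor et al. (2007) study the second-order bias of tabular value estimates. Theorem 3 uses the reweighting view of fitted evaluation (Duan et al., 2020), which Li and Jiang (2026) developed into dimension-free bounds. We include it as a counterpart to Theorems 1 and 2, which are our main results.

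## 3 Problem Formulation

Consider an MDP with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial state law $\nu$. Write $x=(s,a)$. A policy $\pi=\pi_\lambda$ has return $J(\lambda)$, action-value function $Q^\pi=r+\gamma P^\pi Q^\pi$ and score $\psi(x)=\nabla_\lambda\log\pi_\lambda(a|s)$.

The buffer holds tuples $(x_i,r_i,s_i')$, $i\le n$, with $s_1\sim\nu$, $a_i\sim\pi(\cdot|s_i)$ and $s_i'\sim P(\cdot|x_i)$. We allow two sampling schemes.

- *Without restarts*, $s_{i+1}=s_i'$, as in Gaur et al. (2024).
- *With restarts*, $s_{i+1}=s_i'$ with probability $\gamma$, and otherwise $s_{i+1}\sim\nu$.

Let $\zeta$ be the stationary law of $x_i$. We write $\mathbb E_\zeta$ for expectation over a stationary tuple, $\|\cdot\|_\zeta$ for the associated $L^2$ norm, and $\hat{\mathbb E}$ for the buffer average. An exact critic and an infinite buffer would give the direction
$$G=\mathbb E_\zeta[\psi(x)Q^\pi(x)].$$
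With restarts, $G=(1-\gamma)\nabla J(\lambda)$.

**Neural Network Parametrization.** We take the critic in its infinite-width linearization, with the initial output subtracted (Jacot et al., 2018). It is an element $\theta$ of a separable Hilbert space $\mathcal H$, identified with the function $\theta(x)=\langle\theta,\phi(x)\rangle$, where $\|\phi(x)\|\le1$. For a tuple, put $\phi'=\int\phi(s',a)\,\pi(da|s')$. Let $\mathbb B_R$ be the ball of radius $R$ in $\mathcal H$. With one hidden layer this is the constraint of Gaur et al.; with more, we use one ball for all hidden weights.

The upper bounds hold for any $\phi$. The lower bound uses the normalized tangent kernel of a ReLU network with $D-1\ge1$ trained hidden layers and unit inputs (see Bietti and Bach, 2021):
$$\langle\phi(x),\phi(y)\rangle=\frac1{D-1}\sum_{l=1}^{D-1}t_{l-1}\prod_{i=l}^{D-1}F_0(t_{i-1}),\qquad t_0=\langle x,y\rangle,\quad t_l=F_1(t_{l-1}).\tag{1}$$
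Here $F_0(t)=\frac12+\frac1\pi\arcsin t$ and $F_1(t)=tF_0(t)+\frac1\pi\sqrt{1-t^2}$.

## 4 Actor Critic Algorithm

Put $\ell=\log n$ and let $T\ge\ell^2$.

> **Algorithm 1 (Replay).** For $k=1,\dots,K$:
> 1. Collect a buffer of $n$ tuples with $\pi_{\lambda_k}$, and set $\theta_0=0$.
> 2. For $j=1,\dots,T$, choose $\theta_j\in\mathbb B_R$ minimizing $\hat{\mathbb E}\big(\theta(x)-r-\gamma\langle\theta_{j-1},\phi'\rangle\big)^2$ to within $1/n$.
> 3. Set $d=\hat{\mathbb E}[\psi(x)\theta_T(x)]$ and $\lambda_{k+1}=\lambda_k+\alpha_kd/\|d\|$, with $0/0=0$.

Gaur et al. redraw the next action at every stochastic gradient step, so their inner loop minimizes the loss in Step 2 up to an additive constant. Width, gradient steps and target updates cost no samples. Taking them large isolates the effect of $n$.

> **Algorithm 2 (Split).** Take $T=\lceil\ell^2\rceil$. Keep every $b$-th tuple, with $b=O(\ell)$ as in Lemma 1, and form $T+1$ folds of equal size $n'\asymp n/\ell^3$. In Step 2 use only fold $j$, and minimize exactly, with the ball replaced by the penalty $(\ell^2/n')\|\theta\|^2$. In Step 3 use the last fold, and project $d$ onto the ball of radius $M_g/(1-\gamma)$, where $M_g$ bounds the score.

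The last projection does not change the normalized step.

## 5 Theoretical Analysis: The Actor's Error

### 5.1 Assumptions

**Assumption 1.** $\|\psi(x)\|\le M_g$ for all $x$.

**Assumption 2.** From any initial state, the law of $x_{t+1}$ is within $C_0\rho^t$ of $\zeta$ in total variation, where $\rho<1$.

Both are assumed by Gaur et al. (2024). The second is automatic with restarts.

**Assumption 3.** Some $\theta^*\in\mathbb B_B$ satisfies $\|\theta^*-Q^\pi\|_\zeta\le\epsilon_{\rm app}$.

This asks only that $Q^\pi$ be approximable. The critic class need not be closed under the Bellman operator.

**Assumption 4.** For some $\beta\in(0,1]$, and all $f\in\mathcal H$, $x$ and $\tau\in(0,1]$,
$$f(x)^2\le C_1\tau^{-\beta}\|f\|_\tau^2,\qquad\text{where }\|f\|_\tau^2:=\|f\|_\zeta^2+\tau\|f\|^2 .$$

This always holds with $\beta=C_1=1$. For the kernel (1) on well-spread $p$-dimensional inputs, it holds with $\beta=p/(p+1)$ (Lemma 2).

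Throughout, $n$ is sufficiently large. Constants $c,C>0$ may depend on $\gamma,M_g,C_0,\rho,B,C_1,\beta$ and the actor's dimension, and in Theorem 2 on $p$ and $D$. A tilde hides powers of $\ell$.

### 5.2 Main Results

Define
$$\tau_R=(nR^2)^{-1/(1+\beta)},\qquad\delta_R^2=R^2\tau_R=\frac{\tau_R^{-\beta}}n=\Big(\frac{R^{2\beta}}n\Big)^{1/(1+\beta)} .$$
The quantity $\delta_R$ is the usual $L^2$ rate for regression over $\mathbb B_R$.

**Theorem 1.** *Under Assumptions 1–4, if $\max\{1,2B\}\le R\le\sqrt n$, then Algorithm 1 satisfies*
$$\mathbb E\|d-G\|\le\tilde O\Big(\frac1{\sqrt n}+\delta_R^2+\frac{\delta_R}R\Big)+C\epsilon_{\rm app}.$$
*For $R=n^{1/(2+4\beta)}$, the bound is $\tilde O(n^{-1/2}+n^{-1/(1+2\beta)})+C\epsilon_{\rm app}$.*

For $\beta=1$, raising $R$ from a constant to $n^{1/6}$ worsens $\delta_R$ from $n^{-1/4}$ to $n^{-1/6}$. The same change improves the actor's error from $n^{-1/4}$ to $n^{-1/3}$.

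**Theorem 2.** *Fix $\gamma\in(0,1)$ and integers $D,p\ge2$. Put $\beta=p/(p+1)$, use the kernel (1) on $\mathbb R^{p+4}$, and sample without restarts. For each large $n$ there is a family of finite MDPs, with a logistic actor $\lambda\in[-1,1]$, satisfying Assumptions 1–4 with $B=\frac12$, $\epsilon_{\rm app}=0$ and constants independent of $n$ and $\lambda$. Algorithm 1 behaves as follows on this family.*

*(a) For each $R\in[1,\sqrt n]$, some member has, at each $\lambda$ and with probability $1-o(1)$,*
$$d-G\ge\tilde\Omega\big(\delta_R^2+\delta_R/R\big).$$

*(b) One member has $G<0$ and $J'(\lambda)\le-c\,n^{-1/(1+2\beta)}\ell^{-3}$ at each $\lambda$. Yet, with probability $1-o(1)$, it gives $d>0$ for all $R\ge1$ simultaneously. If the actor starts at $0$ and is clipped to $[-1,1]$, then*
$$\max_\lambda J(\lambda)-\mathbb EJ(\lambda_K)\ge c\,n^{-\frac{p+1}{3p+1}}\ell^{-3}$$
*for every $K$, all deterministic step sizes $\alpha_k\ge0$, and any data-dependent radii $R_k\ge1$.*

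*Every member also has a Lipschitz score, Fisher information at least $c$, and zero compatible approximation error. If $\gamma\le\gamma_0(D)$, then $f\mapsto r+\gamma P^\pi f$ maps every $\mathbb B_R$ with $R\ge1$ into itself.*

For small $\gamma$, these MDPs therefore meet all four stated assumptions of Gaur et al. (2024) with $\epsilon_{bias}=\epsilon_{approx}=0$. In the wide limit, those assumptions do not imply a floor of $\tilde O(n^{-1/2})$. Already for $p=2$, the exponent is $3/10$ at a constant radius and $3/7$ at the best one. Letting $p$ grow shows that the dimension-free exponents $1/4$ and $1/3$ cannot be improved.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 satisfies $\mathbb E\|d-G\|\le\tilde O(n^{-1/2})+C\epsilon_{\rm app}$.*

**Corollary 1.** *Sample with restarts, let $J$ be $L_J$-smooth, and suppose Theorem 1 or 3 gives $\mathbb E\|d-G\|\le\mathcal E$ at every $\lambda$. Then $\alpha_k=K^{-1/2}$ gives*
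$$\frac1K\sum_{k\le K}\mathbb E\|\nabla J(\lambda_k)\|=O(K^{-1/2}+\mathcal E).$$
*If instead $\alpha_k=1/(\mu_0k)$ and $\mu_0(J^*-J)\le\epsilon'+\|\nabla J\|$ holds at the iterates, where $J^*=\sup J$, then*
$$J^*-\mathbb EJ(\lambda_{K+1})=O\big(K^{-1}\log(2K)+\mathcal E+\epsilon'\big).$$

The second bound gives dimension-free sample complexities $\tilde O(\epsilon^{-5})$ at a constant radius, $\tilde O(\epsilon^{-4})$ at the best radius, and $\tilde O(\epsilon^{-3})$ with splitting. Naskar et al. (2026) show that this gradient domination condition is degenerate when imposed on all of Euclidean space. Theorems 1–3 do not use it.

## 6 Proof Sketch of Theorems 1 and 2

We treat one coordinate of $\psi$ at a time. Define
$$\Sigma=\mathbb E_\zeta[\phi\otimes\phi],\quad\Gamma=\mathbb E_\zeta[\phi\otimes\phi'],\quad\Sigma'=\mathbb E_\zeta[\phi'\otimes\phi'],\quad A=\Sigma-\gamma\Gamma,\quad u=\mathbb E_\zeta[\psi\phi].$$
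Hats denote the corresponding buffer averages. In both sampling schemes, $\gamma$ times the stationary law of $s'$ is at most that of $s$. Jensen's inequality then gives $\gamma\Sigma'\preceq\Sigma$. With $g=1-\sqrt\gamma$, it follows that
$$\gamma|\langle f_1,\Gamma f_2\rangle|\le\sqrt\gamma\,\|f_1\|_\zeta\|f_2\|_\zeta,\qquad\langle f,Af\rangle\ge g\|f\|_\zeta^2.\tag{2}$$

Let $\tilde r=\theta^*-\gamma P^\pi\theta^*$, so that $\|r-\tilde r\|_\zeta\le2\epsilon_{\rm app}$. The noise $\xi=\tilde r(x)+\gamma\langle\theta^*,\phi'\rangle-\theta^*(x)$ is bounded by $2B$ and is centered given $x$. Put $\hat\xi=\hat{\mathbb E}[\xi\phi]$.

**Decomposing the Actor's Error:** The target updates with reward $\tilde r$ have a fixed point $\hat\theta$, with a random Lagrange multiplier $\kappa\ge0$ (Lemma 3). Its error $e=\hat\theta-\theta^*$ solves
$$(\hat A+\kappa)e=\hat\xi-\kappa\theta^*.\tag{3}$$
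Introduce the adjoint solutions and their sampling noise,
$$v_t=(A^*+t)^{-1}u,\qquad\hat\omega(v)=\hat u-u-(\hat A-A)^*v .$$
Then $\hat u=\hat\omega(v_t)+(\hat A^*+t)v_t$. Pairing this with $e$ and using (3) gives the exact identity
$$\langle\hat u,\hat\theta\rangle-\langle u,\theta^*\rangle=\underbrace{\langle\hat u-u,\theta^*\rangle+\langle v_t,\hat\xi\rangle}_{\text{sampling error}}\ \underbrace{-\,\kappa\langle v_t,\theta^*\rangle}_{\text{shrinkage error}}+\underbrace{\langle\hat\omega(v_t),e\rangle}_{\text{replay error}}+(t-\kappa)\langle v_t,e\rangle.\tag{4}$$
We take $t=\kappa$ unless $\kappa$ is very small.

**Upper Bounding the Three Errors:** The sampling error is $\tilde O(n^{-1/2})$ uniformly in $t$. An active constraint forces $R\sqrt\kappa=\tilde O(\delta_R)$, so the shrinkage error is $O(\sqrt\kappa)=\tilde O(\delta_R/R)$. The replay error is a product of two factors of order $\delta_R$.

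**Lower Bounding the Errors:** We use one decision state and $N$ cells, in each of which the chain stays for a geometric time. In a cell, both $\hat\xi$ and $\hat\omega$ are essentially proportional to the number of stays minus the number of exits. The replay error is then a positive quadratic form, of order $N/n$ when $\kappa$ is small. We also add a fine pattern to the rewards, correlated with the action. A large $\kappa$ erases this pattern and causes an error of the same sign.

## 7 Conclusions

We found the worst-case accuracy of the direction produced by a replayed, projected wide critic. The actor benefits from a critic that overfits, until the bias from replay balances the bias from projection. Our results concern the linearized critic with converged inner loops, and the hard MDP depends on $n$, as is usual for worst-case bounds. We have not treated finite-width corrections or feature learning.

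## Impact Statement

This work is theoretical, and we foresee no direct societal effects.

## References

- Bietti, A., Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. ICLR.
- Cai, Q., Yang, Z., Lee, J., Wang, Z. (2019). Neural temporal-difference learning converges to global optima. NeurIPS.
- Duan, Y., Jia, Z., Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. ICML.
- Duan, Y., Wang, M., Wainwright, M. (2024). Optimal policy evaluation using kernel-based temporal difference methods. Annals of Statistics.
- Fatkhullin, I., Barakat, A., Kireeva, A., He, N. (2023). Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. ICML.
- Fu, Z., Yang, Z., Wang, Z. (2021). Single-timescale actor-critic provably finds globally optimal policy. ICLR.
- Ganesh, S., Chen, J., Mondal, W. U., Aggarwal, V. (2025). Order-optimal global convergence for actor-critic with general policy and neural critic parametrization. UAI.
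- Gaur, M., Bedi, A. S., Wang, D., Aggarwal, V. (2024). Closing the gap: achieving global convergence (last iterate) of actor-critic under Markovian sampling with neural network parametrization. ICML.
- Goldstein, L., Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. Annals of Statistics.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. NeurIPS.
- Ke, Z., Wen, Z., Zhang, J. (2024). An improved finite-time analysis of temporal difference learning with deep neural networks. ICML.
- Li, X., Jiang, N. (2026). Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Mannor, S., Simester, D., Sun, P., Tsitsiklis, J. (2007). Bias and variance approximation in value function estimates. Management Science.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. Statistics and Probability Letters.
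- Naskar, A., Saxena, N., Ganesh, S., Mondal, W. U., Aggarwal, V. (2026). Beyond uniform Fisher non-degeneracy: exploratory compatible regression for policy optimization. arXiv:2612.38297.
- Newey, W., Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Wang, J., Qi, Z., Wong, R. K. W. (2024). A fine-grained analysis of fitted Q-evaluation: beyond parametric models. ICML.
- Wang, L., Cai, Q., Yang, Z., Wang, Z. (2020). Neural policy gradient methods: global optimality and rates of convergence. ICLR.

# Appendix

We write $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$, $\|f\|_M^2=\langle f,Mf\rangle$ for an operator $M$, and
$$W_\tau=(\Sigma+\tau)^{-1/2},\qquad\tau_0=(\ell^4/n)^{1/\beta},\qquad\gamma_1=\gamma^{1/4}.$$
Assumption 4 says that $\|W_\tau\phi\|^2\le C_1\tau^{-\beta}$. By convexity, the same holds for $\phi'$.

## A Supplementary Lemmas

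We use the following inequality of Minsker (2017). Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le H$ and $\|\sum\mathbb EX_i^2\|\le V$. Then, for $t\ge\sqrt V+H/3$,
$$\Pr\Big(\Big\|\sum X_i\Big\|>t\Big)\le14\,\frac{\operatorname{tr}\sum\mathbb EX_i^2}V\exp\Big(-\frac{t^2/2}{V+tH/3}\Big).$$

**Lemma 1.** *Choose an integer $b\asymp\ell$ with $C_0\rho^{b-1}\le n^{-12}$.*

*(a) Tuples whose indices are at least $b$ and at least $b$ apart are jointly within $n^{-11}$, in total variation, of independent stationary tuples.*

*(b) Every bounded Hilbert-valued function $Y$ of a tuple satisfies*
$$\operatorname{rms}(\hat{\mathbb E}Y-\mathbb E_\zeta Y)\le C\sqrt{\ell/n}\,\|Y\|_\zeta+C(\ell/n)\|Y\|_\infty .$$

*(c) Fix $\tau\in[\tau_0,1]$. With probability at least $1-n^{-10}$, each $M\in\{\Sigma,\Gamma,\Sigma'\}$ satisfies*
$$\|W_\tau(\hat M-M)W_\tau\|\le C\ell\sqrt{\tau^{-\beta}/n}.$$
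*For averages of $n'\le n$ independent stationary tuples, and $\tau\le1$ with $\ell\tau^{-\beta}\le n'$, the bound is $C\sqrt{\ell\tau^{-\beta}/n'}$, with probability at least $1-n^{-11}$.*

*Proof.* (a) Given the earlier selected tuples, the next is within $n^{-12}$ of stationarity. Sum these errors.

(b) The first $b-1$ tuples contribute at most $2b\|Y\|_\infty/n$. Split the rest into $b$ residue classes. By (a), the centered sum over a class of size $n'\asymp n/\ell$ has rms at most $\sqrt{n'}\|Y\|_\zeta+2n'n^{-11/2}\|Y\|_\infty$. Apply Minkowski's inequality.

(c) Let $Y=(W_\tau\phi,W_\tau\phi')$. Then $\|Y\|^2\le2C_1\tau^{-\beta}$ and $\|\mathbb E_\zeta Y\otimes Y\|\le1+1/\gamma$. For independent tuples, apply Minsker's inequality to the centered operators $Y\otimes Y$, with $H=C\tau^{-\beta}$ and $V=Cn'\tau^{-\beta}$. The trace ratio is at most $Cn$, and the three operators are blocks of $Y\otimes Y$. For the buffer, apply this to each residue class, using (a) and a union bound. ∎

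**Lemma 2.** *The kernel (1) has the form $\sum_jc_j\langle x,y\rangle^j$, with $c_j\ge0$, $c_1>0$ and $\sum_{j\ge l}c_j\ge cl^{-1/2}$ for $l\ge1$. It satisfies $\|\phi(x)-\phi(y)\|^2\le C|x-y|$. If each ball of radius $t\le1$ about an input has $\zeta$-mass at least $ct^p$, then Assumption 4 holds with $\beta=p/(p+1)$.*

*Proof.* The function $F_0$ has nonnegative Taylor coefficients. So does $F_1$, since $F_1'=F_0$ and $F_1(0)>0$. Hence the kernel dominates a positive multiple of $tF_0(t)$ coefficientwise. That function has linear coefficient $\frac12$ and even coefficients of order $j^{-3/2}$.

Next, $1-F_1(t)\le1-t$ and $1-F_0(t)\le C\sqrt{1-t}$. All factors in (1) lie in $[-1,1]$, so the kernel is at least $1-C\sqrt{1-t_0}$. This proves the second claim.

Finally, $f(x)^2\le2f(y)^2+Ct\|f\|^2$ whenever $|x-y|\le t$. Averaging over $y$ in this ball gives $f(x)^2\le Ct^{-p}(\|f\|_\zeta^2+t^{p+1}\|f\|^2)$. Take $\tau=t^{p+1}$. ∎

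## B Supporting Lemmas

The lemmas in this section are proved in Appendix D.

**Lemma 3.** *Let $R\ge2B$. For every buffer there are $\hat\theta\in\mathbb B_R$ and $\kappa\ge0$ satisfying (3),*
$$\langle e,\hat Ae\rangle+\tfrac12\kappa R^2\le\langle e,\hat\xi\rangle,\tag{5}$$
*and, for every $j\ge1$,*
$$\|\theta_j-\hat\theta\|_{\hat\Sigma}\le n^{-1/2}+\big(\hat{\mathbb E}(r-\tilde r)^2\big)^{1/2}+\gamma\|\theta_{j-1}-\hat\theta\|_{\hat\Sigma'}.\tag{6}$$

**Lemma 4.** *We have $\|v_t\|_t\le C$ for all $t>0$. For bounded Hilbert-valued $Y$,*
$$\operatorname{rms}\Big(\sup_{t\ge\tau_0}\big\|(\hat{\mathbb E}-\mathbb E_\zeta)[v_t(x)Y]\big\|\Big)\le C\ell^{3/2}n^{-1/2}\|Y\|_\infty .$$
*If $\Sigma\succeq\tau_0I$, the supremum may be taken over all $t\ge0$.*

**The hard MDPs.** Let $N=L^p$ with $L$ even. Assume $n^{\iota}\le N\le n^{1-\iota}$ for a small fixed $\iota=\iota(p)>0$. Put
$$\mu=N^{-1/\beta}=\frac1{NL},\qquad\Delta^2=\frac Nn,\qquad\eta=\ell^{-2},\qquad\varepsilon=\frac{\Delta^2}\ell,\qquad\bar\gamma=\frac\gamma{2-\gamma}.$$

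*States and actor.* The states are the initial state $o$ and the cells $Z=\{1/L,\dots,1\}^p$. A cell has one action, so $\psi=0$ there. At $o$ the actions are $0$ and $1$, and $\pi_\lambda(1|o)=q=1/(1+\exp(-\lambda))$. Thus $\psi(o,a)=a-q$.

*Inputs.* The pairs $(o,0)$ and $(o,1)$ are mapped to the first two basis vectors of $\mathbb R^{p+4}$. The cell $z$ is mapped to $2^{-1/2}\big(0,0,1,(1,z)/|(1,z)|\big)$. We take $\mathcal H$ to be the span of the $N+2$ features, since orthogonal components change no value.

*Partition.* Match the cells into adjacent pairs. Assign one cell of each pair to $Z_+$ and the other to $Z_-$, so that
$$\Big\|\sum_{z\in Z_+}\phi(z)-\sum_{z\in Z_-}\phi(z)\Big\|^2\le CN/L.\tag{7}$$
This is possible because, by Lemma 2, a uniformly random assignment satisfies (7) in expectation.

*Transitions.* Action $1$ leads to a uniform cell. Action $0$ leads to each cell of $Z_-$ with probability $\eta/N$, and otherwise stays at $o$. From a cell, the chain stays or returns to $o$, each with probability $\frac12$.

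*Rewards.* For a small constant $\sigma>0$, let
$$Q^0(o,a)=\sigma^2,\qquad Q^0(z)=\bar\gamma\sigma^2+\sigma\sqrt\mu\,\mathbf 1_{Z_-}(z),\qquad r=Q^0-\gamma P^\pi Q^0-\varepsilon\mathbf 1_{(o,1)}.$$
This reward does not depend on $\pi$.

Call a function *flat* if it is constant on $Z$. Put $h=\mathbf 1_{Z_+}/\zeta(Z_+)-\mathbf 1_{Z_-}/\zeta(Z_-)$. All estimates below are uniform in $\lambda$ and $N$.

**Lemma 5.** *For sufficiently small $\sigma$, the following hold. The constants in (a) and (c) do not depend on $\sigma$.*

*(a) We have $\zeta(o,a)\asymp1$, $\zeta(z)\asymp1/N$, $\Sigma\succeq c\mu I$ and $\|A^*h\|\le\|\Sigma h\|\le C\sqrt\mu$. Flat functions satisfy $\|f\|\le C\|f\|_\infty$.*

*(b) The assumptions and the final properties listed in Theorem 2 hold, with $\theta^*=Q^\pi$. Also $-\varepsilon\le G<0$ and $J'\le-c\varepsilon$.*

*(c) With $w=v_0$, we have $\theta^*=\theta_\flat-\epsilon_1h$ and $w=w_\flat+w_1h$. Here $\theta_\flat$ and $w_\flat$ are flat, $\|\theta_\flat\|\le C\sigma^2$, $\|w_\flat\|\le C$, $\epsilon_1\asymp\sigma\sqrt\mu$ and $w_1\asymp\eta$. The value $w_0$ of $w_\flat$ on $Z$ satisfies $c\le w_0\le C$.*

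**Lemma 6.** *For a sufficiently small constant $\sigma$ and every $\kappa\ge0$,*
$$-\kappa\langle v_\kappa,\theta^*\rangle\ge c\eta\sqrt\mu\min\{1,\kappa/\mu\}-C\kappa,\qquad\|v_\kappa-w\|_\zeta\le C(\eta+\sqrt\kappa).$$

Fix such a $\sigma$. Let $\|f\|_*=\|\Sigma^{-1/2}f\|$ be the norm dual to $\|\cdot\|_\zeta$. The proof of Lemma 5 shows that the features are linearly independent, so
$$\Big\|\sum_xy_x\phi(x)\Big\|_*^2=\sum_x\frac{y_x^2}{\zeta(x)}.\tag{8}$$
Let $S_z$ and $E_z$ count the stays in and exits from $z$ in the buffer. Put $U=\frac1n\sum_z(S_z-E_z)\phi(z)$.

**Lemma 7.** *There are deterministic $c_\xi,c_\omega\in[c,C]$ such that, with probability $1-o(1)$,*
$$\|U\|_*\asymp\Delta,\qquad\|\hat\xi+c_\xi U\|_*=o(\Delta),\qquad\|\hat\omega(w)+c_\omega U\|_*=o(\Delta).$$

## C Proofs of the Theorems

### C.1 Proof of Theorem 1

Write $\tau=\tau_R$ and $\delta=\delta_R\le1$. Since $Rn^{-1/(2\beta)}=\delta^{(1+\beta)/\beta}\le\delta^2$, we have
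$$R\sqrt{\tau_0}=\tilde O(\delta^2).\tag{9}$$
Work on the event of Lemma 1(c) at $\tau_0$, where the deviation is at most $C/\ell$. The complement is negligible, since $|d|\le M_gR$. On this event, (2) and $\gamma\Sigma'\preceq\Sigma$ give
$$\langle f,\hat Af\rangle\ge\tfrac g2\|f\|_\zeta^2-\tau_0\|f\|^2,\qquad\gamma^2\hat\Sigma'\preceq\gamma_1^2(\hat\Sigma+\tau_0).\tag{10}$$

*Reduction to the fixed point.* By (10), the last term of (6) is at most $\gamma_1\|\theta_{j-1}-\hat\theta\|_{\hat\Sigma}+2R\sqrt{\tau_0}$. Iterating gives
$$|d-\langle\hat u,\hat\theta\rangle|\le M_g\|\theta_T-\hat\theta\|_{\hat\Sigma}\le C\Big(\gamma_1^TR+n^{-1/2}+R\sqrt{\tau_0}+\big(\hat{\mathbb E}(r-\tilde r)^2\big)^{1/2}\Big).$$
Assumption 2 gives $\mathbb E\,\hat{\mathbb E}(r-\tilde r)^2\le4\epsilon_{\rm app}^2+C/n$. Also $|G-\langle u,\theta^*\rangle|\le M_g\epsilon_{\rm app}$. By (9), it remains to bound (4).

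*The critic's error and the multiplier.* Let $\Xi=\|W_\tau\hat\xi\|$. Since $\|W_\tau\phi\|\le C\sqrt n\,\delta$, Lemma 1(b) gives $\operatorname{rms}(\Xi)=\tilde O(\delta)$. We have $\|e\|\le2R$, so $\|e\|_\tau\le\|e\|_\zeta+2\delta$. By (5) and (10),
$$\tfrac g2\|e\|_\zeta^2+\tfrac12\kappa R^2\le\Xi\,(\|e\|_\zeta+2\delta)+4\tau_0R^2 .$$
Hence
$$\|e\|_\tau+R\sqrt\kappa\le C\,\Xi+\tilde O(\delta).\tag{11}$$

*The terms of (4).* Take $t=\max\{\kappa,\tau_0\}$.

- The sampling error has rms $\tilde O(n^{-1/2})$, by Lemma 1(b) and Lemma 4 with $Y=\xi$.
- Lemma 4 gives $\|v_t\|\le C/\sqrt t$. The shrinkage error is therefore at most $C\sqrt\kappa$ in absolute value, and its mean is $\tilde O(\delta/R)$ by (11).
- The replay error is at most $\|W_\tau\hat\omega(v_t)\|\,\|e\|_\tau$ in absolute value. Here
$$W_\tau\hat\omega(v_t)=(\hat{\mathbb E}-\mathbb E_\zeta)\big[\psi W_\tau\phi-v_t(x)W_\tau(\phi-\gamma\phi')\big]$$
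has rms $\tilde O(\delta)$ by Lemmas 1(b) and 4. By (11) and Cauchy–Schwarz, the mean of the product is $\tilde O(\delta^2)$.
- The last term is at most $CR\sqrt{\tau_0}=\tilde O(\delta^2)$.

Adding these bounds proves the theorem. The terms $\delta^2$ and $\delta/R$ both equal $n^{-1/(1+2\beta)}$ at $R=n^{1/(2+4\beta)}$. ∎

### C.2 Proof of Theorem 2

Lemma 5(b) verifies the assumptions. Note that $\mu/\tau_0\to\infty$, so $\Sigma\succeq\tau_0I$.

*An event for all radii.* Lemma 5(a) gives $\|f\|_\mu\le C\|f\|_\zeta$. Thus Lemma 1(c) at $\tau=\mu$ gives
$$\|(\hat M-M)f\|_*+\|(\hat M-M)^*f\|_*\le C\ell\Delta\|f\|_\zeta,\qquad M\in\{\Sigma,\Gamma,\Sigma'\}.\tag{12}$$
Since $\ell\Delta\to0$, this implies $\langle f,\hat Af\rangle\ge\frac g2\|f\|_\zeta^2$, $\|\hat Af\|_*\le C\|f\|_\zeta$ and $\gamma^2\hat\Sigma'\preceq\gamma_1^2\hat\Sigma$.

By Lemmas 1(b) and 4 and Markov's inequality, with probability $1-o(1)$ we also have $\|\hat\xi\|\le\ell n^{-1/2}$, and the sampling error in (4) is at most $\ell^2n^{-1/2}$ in absolute value for all $t\ge0$. Intersect these events with that of Lemma 7. The intersection does not depend on $R$, and we work on it from now on.

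Let $R\ge1$. Bounding the right side of (5) by $\|e\|_\zeta\|\hat\xi\|_*$, and also by $2R\|\hat\xi\|$, gives
$$\|e\|_\zeta\le C\Delta,\qquad\kappa R^2\le C\Delta^2,\qquad\kappa\le4\ell n^{-1/2}.\tag{13}$$
In particular $\|\hat\theta\|_{\hat\Sigma}\le C$. Iterating (6) then gives $|d-\langle\hat u,\hat\theta\rangle|\le Cn^{-1/2}$. We apply (4) with $t=\kappa$.

*The replay error.* Lemma 6 and (13) give $\|v_\kappa-w\|_\zeta\le C\eta$. Since $\ell\eta\to0$, (12) and Lemma 7 yield
$$\|\hat\omega(v_\kappa)+c_\omega U\|_*=o(\Delta).$$
If $(\hat A+\kappa)f_1=f_2$, then $\frac g2\|f_1\|_\zeta^2+\kappa\|f_1\|^2\le\langle f_1,f_2\rangle$. This gives $\|f_1\|_\zeta\le C\|f_2\|_*$ in general, and $\|f_1\|_\zeta\le C\sqrt\kappa$ when $f_2=\kappa\theta^*$.

Let $f=(\hat A+\kappa)^{-1}U$. By (3) and Lemma 7,
$$\|f\|_\zeta\le C\Delta,\qquad\|e+c_\xi f\|_\zeta\le o(\Delta)+C\sqrt\kappa.\tag{14}$$
Using $\Delta\sqrt\kappa\le\Delta^2/\ell+\ell\kappa$ and (13), we obtain
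$$\langle\hat\omega(v_\kappa),e\rangle\ge c_\omega c_\xi\langle U,f\rangle-o(\Delta^2)-C\ell^2n^{-1/2}.$$
For every $\kappa$, we have $\langle U,f\rangle\ge\frac g2\|f\|_\zeta^2\ge0$. If $\kappa\le\mu$, then $\Sigma\succeq c\mu I$ gives $\kappa\|f\|_*\le C\|f\|_\zeta$. In that case $\|U\|_*\le C\|f\|_\zeta$, so $\|f\|_\zeta\ge c\Delta$.

Adding the shrinkage error from Lemma 6, we conclude that, for all $R\ge1$,
$$d-G\ge c\Delta^2\,\mathbf 1\{\kappa\le\mu\}+c\eta\sqrt\mu\,\mathbf 1\{\kappa>\mu\}-o(\Delta^2)-C\ell^2n^{-1/2}.\tag{15}$$

*Part (a).* Write $\delta=\delta_R$. For $1\le R\le\sqrt n$ we have $n^{\beta/(1+\beta)}\le n\delta^2\le n^{2\beta/(1+\beta)}$, so both choices of $N$ below are admissible. As $R$ grows, $\delta^2$ increases and $\delta/R$ decreases. Hence $\max\{\delta^2,\delta/R\}\ge n^{-1/(1+2\beta)}$. Since $\beta>\frac12$, the last term of (15) is polynomially smaller than this maximum.

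First take $N\asymp n\delta^2/\ell$. Then $\mu\asymp\ell^{1/\beta}\tau_R$, while (13) gives $\kappa\le C\tau_R/\ell\le\mu$. Thus
$$d-G\ge c\delta^2/\ell-C\ell^2n^{-1/2}.$$

Next take $N\asymp n\delta^2\ell^{C_2}$. Choose the constant $C_2$ so large that (11) gives $\|e\|_\zeta=o(\Delta)$ with probability $1-o(1)$. Now $\sqrt\mu=\tilde\Theta(\delta/R)$, and $\sqrt\mu\le\delta=o(\Delta)$. If $\kappa\le\mu$, then (14) and $\|f\|_\zeta\ge c\Delta$ would give $\|e\|_\zeta\ge c\Delta$, a contradiction. So $\kappa>\mu$.

If $\eta\sqrt\mu\ge\Delta^2$ for this second choice, (15) gives $d-G\ge c\eta\sqrt\mu=\tilde\Omega(\delta^2+\delta/R)$. Otherwise $\delta/R=\tilde O(\delta^2)$, and the first choice proves the claim.

*Part (b).* Take $N\asymp(n\eta)^{2\beta/(1+2\beta)}$. Then
$$\Delta^2\asymp\eta\sqrt\mu,\qquad\Delta^2\ge c\,n^{-1/(1+2\beta)}\ell^{-2}.$$
By (15), $d-G\ge c\Delta^2$ for all $R\ge1$. Since $G\ge-\Delta^2/\ell$, it follows that $d>0$. The bound on $J'$ is Lemma 5(b).

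At each iteration, given the past, the actor therefore steps upward with probability at least $\frac12$. Clipping is monotone. So we can couple $\lambda_k$ to lie above the clipped walk from $0$ with the same step sizes and independent fair signs. That walk is symmetric, which gives $\Pr(\lambda_K\ge0)\ge\frac12$. Since $J'\le-c\varepsilon$, the expected gap is at least $c\varepsilon/2$. ∎

### C.3 Proof of Theorem 3

By Lemma 1(a), we may treat the retained tuples as independent and stationary. Let $\kappa=\ell^2/n'$ and $W=W_\kappa$, and use the subscript $j$ for averages over fold $j$. Apply Lemma 1(c) with $\beta=1$. With probability $1-O(n^{-10})$, its deviations at $\tau=\kappa$ are $o(1)$ on every fold.

The errors $e_j=\theta_j-\theta^*$ satisfy
$$(\hat\Sigma_j+\kappa)e_j=\gamma\hat\Gamma_je_{j-1}+\hat{\mathbb E}_j[(\xi+r-\tilde r)\phi]-\kappa\theta^*.$$
Define, backward in $j$,
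$$u_T=\hat{\mathbb E}_{T+1}[\psi\phi],\qquad f_j=(\hat\Sigma_j+\kappa)^{-1}u_j,\qquad u_{j-1}=\gamma\hat\Gamma_j^*f_j .$$
Then
$$\langle u_T,e_T\rangle=-\langle u_0,\theta^*\rangle+\sum_{j=1}^T\Big(\hat{\mathbb E}_j[f_j(x)(\xi+r-\tilde r)]-\kappa\langle f_j,\theta^*\rangle\Big).\tag{16}$$
On the event above, $\|Wu_T\|\le2M_g$ and $\|f_j\|_\kappa\le(1+o(1))\|Wu_j\|$. By (2), also $\|Wu_{j-1}\|\le(\sqrt\gamma+o(1))\|f_j\|_\kappa$. Hence $\|Wu_j\|$, $\|f_j\|_\kappa$ and $\|f_j\|_{\hat\Sigma_j}$ are all at most $C\gamma_1^{T-j}$.

The function $f_j$ depends only on the later folds and on the inputs $x_i$ of fold $j$. Given these, the noises $\xi_i$ of fold $j$ are independent, centered and bounded. By Hoeffding's and Bernstein's inequalities, with probability $1-O(n^{-2})$,
$$|\hat{\mathbb E}_j[f_j\xi]|\le C\sqrt{\ell/n'}\,\|f_j\|_{\hat\Sigma_j},\qquad\hat{\mathbb E}_j(r-\tilde r)^2\le8\epsilon_{\rm app}^2+C\ell/n'.$$
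Also $\kappa|\langle f_j,\theta^*\rangle|\le B\sqrt\kappa\,\|f_j\|_\kappa$.

Summing the geometric series bounds (16) by $\tilde O(n^{-1/2})+C\epsilon_{\rm app}$. Hoeffding's inequality gives the same bound for $\langle u_T,\theta^*\rangle-G$. The final projection is onto a ball containing $G$. It cannot increase the error, and it bounds the error on the failure event, which has probability $O(1/n)$. ∎

### C.4 Proof of Corollary 1

We use the standard argument for normalized steps (see Fatkhullin et al., 2023). Let $\mathcal E_k=\|d/(1-\gamma)-\nabla J(\lambda_k)\|$. Then $\langle\nabla J,d/\|d\|\rangle\ge\|\nabla J\|-2\mathcal E_k$, so
$$J(\lambda_{k+1})\ge J(\lambda_k)+\alpha_k\|\nabla J(\lambda_k)\|-2\alpha_k\mathcal E_k-\tfrac12L_J\alpha_k^2 .$$
Summing proves the first claim. For the second, the gap $y_k=J^*-J(\lambda_k)$ satisfies
$$ky_{k+1}\le(k-1)y_k+\frac{\epsilon'+2\mathcal E_k}{\mu_0}+\frac{L_J}{2\mu_0^2k}.$$
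Sum over $k$ and take expectations. ∎

## D Proof of Supporting Lemmas

### D.1 Proof of Lemma 3

Consider the map sending $\theta$ to the projection of $\theta+\hat{\mathbb E}[\tilde r\phi]-\hat A\theta$ onto $\mathbb B_R$. It is continuous and preserves $\mathbb B_R\cap\operatorname{span}\{\phi(x_i)\}$. By Brouwer's theorem it has a fixed point $\hat\theta$. Thus
$$\hat{\mathbb E}[\tilde r\phi]-\hat A\hat\theta=\kappa\hat\theta,$$
where $\kappa\ge0$, and $\|\hat\theta\|=R$ if $\kappa>0$. Since $\hat\xi=\hat{\mathbb E}[\tilde r\phi]-\hat A\theta^*$, this is (3). Pair it with $e$ and use $\kappa\langle e,\hat\theta\rangle\ge\kappa R(R-B)$ to get (5).

The same equation is the optimality condition for regression over $\mathbb B_R$ on the targets $\tilde r+\gamma\langle\hat\theta,\phi'\rangle$. The exact fitted values of such a regression are the Euclidean projection of the target vector onto a closed convex set. They are therefore 1-Lipschitz in the targets. A solution with excess loss $1/n$ is within $n^{-1/2}$ of the exact fitted values in empirical norm. This gives (6). ∎

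### D.2 Proof of Lemma 4

By (2), $A^*+t$ is invertible, and $g\|v_t\|_t^2\le\langle u,v_t\rangle\le M_g\|v_t\|_\zeta$. This proves the first claim.

The derivative $\dot v_t=-(A^*+t)^{-1}v_t$ satisfies
$$g\|\dot v_t\|_t^2\le\|v_t\|\,\|\dot v_t\|\le\|v_t\|_t\|\dot v_t\|_t/t .$$
So $\|\dot v_t\|_t\le C/t$. Since $\|(A^*+t)^{-1}\|\le1/t$, we also have $\|\dot v_t\|\le M_g/t^2$, and $v_t\to0$ as $t\to\infty$. Hence $\int_{\tau_0}^\infty\|\dot v_t\|_{\tau_0}\,dt\le C\ell$.

Let $\mathbb G(v)=(\hat{\mathbb E}-\mathbb E_\zeta)[v(x)Y]$, which is linear in $v$. Assumption 4 gives $\|v\|_\infty\le C\sqrt n\,\ell^{-2}\|v\|_{\tau_0}$. For deterministic $v$, Lemma 1(b) therefore gives
$$\operatorname{rms}(\mathbb G(v))\le C\sqrt{\ell/n}\,\|Y\|_\infty\|v\|_{\tau_0}.$$
The supremum in the lemma is at most $\int_{\tau_0}^\infty\|\mathbb G(\dot v_t)\|\,dt$. Minkowski's inequality finishes the bound.

If $\Sigma\succeq\tau_0I$, then $g\|\dot v_t\|_\zeta^2\le\|v_t\|_\zeta\|\dot v_t\|_\zeta/\tau_0$ and $\|\cdot\|_{\tau_0}\le\sqrt2\|\cdot\|_\zeta$. So the interval $[0,\tau_0]$ adds only a constant to the integral. ∎

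### D.3 Proof of Lemma 5

**(a)** Stationarity gives
$$\tfrac12\zeta(z)=\zeta(o)\,\frac{q+(1-q)\eta\mathbf 1_{Z_-}(z)}N .$$
This proves the claims on $\zeta$. It also shows that $\zeta$ is uniform on each of $Z_+$ and $Z_-$.

The two inputs at $o$ are orthogonal to each other and to all cells. The embedding of the cells is bi-Lipschitz, and their inputs satisfy $0\le\langle x,y\rangle\le\exp(-|x-y|^2/2)$. For $j\ge C_3L^2$ with $C_3$ large, the off-diagonal row sums of the matrix $[\langle x,y\rangle^j]$ are therefore at most
$$\sum_{i\in\mathbb Z^p\setminus\{0\}}\exp(-cC_3|i|^2)\le\tfrac12 .$$
The matrices for all other $j$ are positive semidefinite. By Lemma 2, the Gram matrix is at least $(c/L)I$. So every function on the $N+2$ inputs lies in $\mathcal H$, and
$$\|f\|^2\le CL\sum_xf(x)^2\le C\|f\|_\zeta^2/\mu .$$

A flat function is linear in the first three input coordinates. The kernel dominates $c_1\langle x,y\rangle$, so $\|f\|\le C\|f\|_\infty$, with $C$ depending only on $D$.

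Next, $\Sigma h=\frac2N\big(\sum_{Z_+}\phi-\sum_{Z_-}\phi\big)$ has norm at most $C\sqrt\mu$, by (7). Since $h$ is supported on $Z$ and $\mathbb E_\zeta h=0$, we have $A^*h=(1-\gamma/2)\Sigma h$.

**(b)** On cells, $r=(1-\gamma/2)\sigma\sqrt\mu\,\mathbf 1_{Z_-}$. At $o$, the reward lies in $[(1-\gamma)\sigma^2-\varepsilon,\sigma^2]$. So $r\in[0,1]$ for large $n$.

We have $Q^\pi=Q^0-\varepsilon Q^1$, where $Q^1$ is the action-value function for the reward $\mathbf 1_{(o,1)}$. Put $q'=q+(1-q)\eta/2$. The Bellman equations for that reward give the state value $V=q/[(1-\gamma)(1+2\bar\gamma q')]$ at $o$ and the value $\bar\gamma V$ on cells. Therefore
$$Q^1(o,1)-Q^1(o,0)=1-\frac{2\bar\gamma q(1-\eta/2)}{1+2\bar\gamma q'}\in[\tfrac13,1].$$
Both $G$ and $J'$ are multiples of $q(1-q)\big(Q^\pi(o,1)-Q^\pi(o,0)\big)$. The multiplier is $\zeta(o)$ for $G$. For $J'$ it is the expected discounted number of visits to $o$, which is at least $1$. This proves the bounds on $G$ and $J'$.

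The function $Q^1$ is flat and bounded. Also $\mathbf 1_{Z_-}$ is a bounded flat function minus $c'h$, with $c'\asymp1$. For large $n$ this gives the decomposition of $\theta^*$ in (c). Since $\|h\|\le C/\sqrt\mu$, we get $\|\theta^*\|\le C\sigma\le\frac12$. Likewise $\|r\|\le\frac12$.

Every state moves to $o$ with probability at least $c$, which gives Assumption 2. Assumption 4 follows from (a) and Lemma 2. The score is bounded and Lipschitz in $\lambda$. Under the discounted occupancy, the Fisher information is at least $(1-\gamma)q(1-q)$. The advantage equals $\big(Q^\pi(o,1)-Q^\pi(o,0)\big)\psi$ everywhere, so the compatible approximation error is zero.

Finally, $P^\pi f-f/2$ is flat and bounded by $\frac32\|f\|$. Hence $\|P^\pi f\|\le C(D)\|f\|$. If $\gamma\le1/(2C(D))$ and $R\ge1$, then $\|r+\gamma P^\pi f\|\le\frac12+\frac R2\le R$ on $\mathbb B_R$.

**(c)** It remains to treat $w$. The equation $A^*w=u$ says that
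$$\mathbb E_\zeta[w\,(f-\gamma P^\pi f)]=\mathbb E_\zeta[\psi f]\quad\text{for all }f.$$
Taking $f=\mathbf 1_{(o,a)}$ gives $w(o,a)=\psi(o,a)+y$, with $y$ independent of $a$. Taking $f=\mathbf 1_z$ gives
$$w(z)=\bar\gamma\,(y+m(z)),\qquad m(z):=\mathbb E_\zeta[\psi\mid s=o,\ s'=z].\tag{17}$$
Here $m=1-q$ on $Z_+$, and $m=q/(q+(1-q)\eta)-q$ on $Z_-$. The first value exceeds the second by an amount of order $\eta$. So $w=w_0+w_1h$ on $Z$, with $w_1\asymp\eta$ and $w_0=\bar\gamma(y+\bar m)$, where $\bar m=1-q-O(\eta)$ is the $\zeta$-average of $m$ over $Z$.

Taking $f=1$ gives $\zeta(o)y+\zeta(Z)w_0=0$. Hence
$$w_0=\frac{\zeta(o)\,\bar m}{\zeta(o)/\bar\gamma+\zeta(Z)}\in[c,C],$$
and $|y|\le C$. ∎

### D.4 Proof of Lemma 6

The case $\kappa=0$ is trivial. For $\kappa>0$, let $\Psi=(A^*+\kappa)^{-1}A^*$ and $\bar h=\Psi h$. Then $v_\kappa=\Psi w_\flat+w_1\bar h$.

By (2), $\|(A^*+\kappa)f\|^2\ge\|A^*f\|^2+\kappa^2\|f\|^2$. Therefore $\|\Psi\|\le1$ and $\kappa\|\bar h\|\le\|A^*h\|$. With $\chi=\min\{1,\kappa/\mu\}$, Lemma 5(a) gives
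$$\kappa\|\bar h\|\le\min\{\|A^*h\|,\kappa\|h\|\}\le C\sqrt\mu\,\chi.\tag{18}$$
It also gives
$$c\le\|h\|_\zeta^2=\langle\Sigma h,\bar h\rangle+\langle\Sigma h,h-\bar h\rangle\le C\sqrt\mu\,\|\bar h\|+C\|h-\bar h\|_\zeta .$$
Since $\kappa\bar h=A^*(h-\bar h)$, it follows that
$$\kappa\langle\bar h,h\rangle\ge\kappa\|\bar h\|^2+g\|h-\bar h\|_\zeta^2\ge c\chi.\tag{19}$$

By Lemma 5(c), (18) and (19),
$$-\kappa\langle v_\kappa,\theta^*\rangle=-\kappa\langle\Psi w_\flat,\theta^*\rangle+w_1\kappa\big(\epsilon_1\langle\bar h,h\rangle-\langle\bar h,\theta_\flat\rangle\big)\ge-C\kappa+w_1\sqrt\mu\,\chi\,(c\sigma-C\sigma^2).$$
These constants do not depend on $\sigma$, so a small $\sigma$ proves the first claim.

For the second claim, $f=(I-\Psi)w_\flat$ solves $(A^*+\kappa)f=\kappa w_\flat$. Pairing with $f$ gives $\|f\|_\zeta\le C\sqrt\kappa$. Also $g\|\bar h\|_\zeta^2\le\langle A^*h,\bar h\rangle\le C\|\bar h\|_\zeta$, so $\|w_1(h-\bar h)\|_\zeta\le C\eta$. Since $w-v_\kappa=f+w_1(h-\bar h)$, the claim follows. ∎

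### D.5 Proof of Lemma 7

*The size of $U$.* Let $X_z(i)$ be the number of stays minus the number of exits at $z$ among the first $i$ tuples. It changes by a fair sign $\chi_i$ whenever $s_i=z$. Hence
$$\sum_zX_z(n)^2=\#\{i:s_i\in Z\}+2\sum_{i:\,s_i\in Z}X_{s_i}(i-1)\,\chi_i .$$
The last sum is a martingale. In particular, $\mathbb E\sum_zX_z(i)^2\le n$ for all $i\le n$.

Given the first $i-b$ tuples, the probability that $s_i=z$ is at most $C/N$. Each $X_z$ changes by at most $b$ in $b$ steps. Thus
$$\mathbb E\big[\mathbf 1\{s_i\in Z\}X_{s_i}(i-1)^2\big]\le2b^2+Cn/N,$$
and the martingale has variance $o(n^2)$. By Lemma 1(b), the count is $n\zeta(Z)+o(n)$ with probability $1-o(1)$. Now (8) gives $\|U\|_*^2\asymp N/n$.

*The coordinates at $o$.* In both $\hat\xi$ and $\hat\omega(w)$, the coefficients of $\phi(o,0)$ and $\phi(o,1)$ are centered averages of bounded scalars. By Lemma 1(b) and (8), their contribution to $\|\cdot\|_*$ has rms at most $C\sqrt{\ell/n}=o(\Delta)$.

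*The cell coordinates of $\hat\xi$.* At a cell $z$, we have $\xi_i=\frac\gamma2\big(Q^\pi(z)-V^\pi(o)\big)\chi_i$, where $V^\pi$ is the state value. Uniformly in $z$,
$$Q^\pi(z)-V^\pi(o)=-(1-\bar\gamma)\sigma^2+o(1).$$
By (8), the claim holds with $c_\xi=\frac\gamma2(1-\bar\gamma)\sigma^2$.

*The cell coordinates of $\hat\omega(w)$.* Since $u=A^*w$,
$$\hat\omega(w)=\hat{\mathbb E}\big[\psi\phi-w(x)(\phi-\gamma\phi')\big].$$
Let $I_z$ be the set of tuples that enter $z$ from $o$. Then $n$ times the coefficient of $\phi(z)$ is
$$-w(z)(S_z+E_z)+\gamma w(z)S_z+\gamma\sum_{i\in I_z}(\psi(x_i)+y).$$
By (17), this equals
$$-(1-\gamma)w(z)(S_z-E_z)+(2-\gamma)w(z)(|I_z|-E_z)+\gamma\sum_{i\in I_z}\big(\psi(x_i)-m(z)\big).$$

We treat the three terms in turn.

- Since $w(z)=w_0+O(\eta)$, the first term gives $-c_\omega U$ with $c_\omega=(1-\gamma)w_0$, up to $O(\eta\Delta)$ in $\|\cdot\|_*$.
- The chain starts at $o$, so $|I_z|-E_z=\mathbf 1\{s_n'=z\}$. The second term contributes at most $C\sqrt N/n=o(\Delta)$.
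- The third term contributes $\gamma\|\hat{\mathbb E}Y\|$, where
$$Y=\mathbf 1\{s=o,\ s'\in Z\}\,(\psi-m(s'))\,\Sigma^{-1/2}\phi(s').$$
This vector is centered and bounded by $C\sqrt N$. Given entry into any cell, action $0$ has conditional probability $O(\eta)$, so $\|Y\|_\zeta^2\le C\eta N$. Lemma 1(b) gives rms at most $C\sqrt{\ell\eta}\,\Delta+C\ell\sqrt N/n=o(\Delta)$.

Markov's inequality turns these rms bounds into bounds that hold with probability $1-o(1)$. ∎
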